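\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\tr}{^{\mathrm T}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\sat}{sat}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Nearly Time-Optimal Nonovershooting Stabilizers and Safety Filters on the Largest Safe Set by Bounded Homogeneous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonovershooting stabilizer brings a system to a setpoint on the boundary of its safe set without crossing that boundary. For the chain of integrators, Polyakov and Krstic obtained bounded homogeneous finite-time stabilizers of this kind, which are safe on a cone tuned to the initial state. Here we fix the control bound and determine what such a feedback can achieve. We consider a single-input chain of order $n\ge2$ with a bounded uncertain gain and a matched disturbance weaker than the control. For every $\varepsilon>0$ we prove that there is a globally finite-time stabilizing homogeneous feedback, smooth outside the origin, whose overshoot from every initial state and at every instant is the least possible within the bound. On the largest set where absence of overshoot can be guaranteed, its settling time is at most $1+\varepsilon$ times the worst-case minimum time. No feedback continuous outside the origin attains $\varepsilon=0$. The same feedback yields a safety filter for that set. The feedback is a saturated polynomial of the normalized state; we do not estimate the degree of the polynomial.
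\end{abstract}

\section{Introduction}

In nonovershooting control the output must approach its reference from one side. Krstic and Bement \cite{KB} achieved this with exponential convergence, by backstepping with gains selected from the initial state. Time-varying gains lead to the prescribed-time safety filters of \cite{Abel}. Polyakov and Krstic \cite{PK} obtained finite-time convergence for the integrator chain with a bounded static feedback. They later treated matched disturbances \cite{PKcdc} and multi-input linear plants with conic constraints \cite{PKcones}.

Two other lines of work address parts of our problem. Invariant sets under an input bound are described in \cite{Doeser,BP} by the output polynomial of full braking. These results concern safety, and do not give convergence to a boundary setpoint. Without an output constraint, bounded homogeneous finite-time stabilizers are provided by quasi-continuous sliding modes \cite{Levant}, by discontinuous time-optimal laws \cite{DF}, and recently by infinite-horizon optimal control \cite{WCM}. With state constraints, time-optimal controls of integrator chains can chatter \cite{Wang}. The nearly optimal feedbacks of \cite{CRS} allow state constraints, but they are discontinuous and need an inward-pointing condition that fails for relative degree two or more.

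\subsection{Nonovershooting stabilization under a control bound}

The closest result to ours is \cite[Theorem 1]{PK}. Given an initial state with $x_1<0$ and a time $T$, it transforms a linear nonovershooting controller into a homogeneous one that settles by $T$ and keeps a certain cone invariant. The control amplitude results from the tuning, and neither the cone nor the time is compared with what that amplitude permits. The loss can be arbitrarily large. Section~\ref{sec:ex} gives a bounded family of initial states of the triple integrator on which this design needs unbounded amplitude, although one bounded feedback suffices.

We show that the loss can be removed within the same class of feedbacks. For a given amplitude, Theorem~\ref{thm:main} provides one feedback, independent of the initial state, which prevents every avoidable overshoot and minimizes every unavoidable one. On the largest safe set its settling time is within a factor $1+\varepsilon$ of the worst-case optimum.

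We take the barrier polynomial from \cite{Doeser,BP}. Defining a Lyapunov function by dilating a convex set goes back to Korobov \cite{Korobov}; see also \cite{PEP,Blanchini}. What has to be shown here is that a smooth feedback can brake fully on the whole boundary of the largest safe set and still converge almost as fast as the optimal control.

\subsection{Safety filters}

A safety filter overrides a nominal control when that control endangers the constraint. For $n\ge3$, the filter of \cite{PK} supplements the minimum rule of \cite{Abel} with a state-dependent lower limit on the control. With our feedback the minimum rule suffices in every order, and the set kept invariant is the largest possible.

\subsection{Contributions and organization}

For the perturbed chain \eqref{eq:sys}, \eqref{eq:pert} below, we obtain
\begin{enumerate}
\item a bounded homogeneous stabilizer with least overshoot and nearly least settling time, with matching lower bounds;
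\item the infimum of the amplitudes that allow nonovershooting stabilization in a given time from a given compact subset of $\{x_1<0\}$;
\item a finite-time safety filter on the largest safe set.
\end{enumerate}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} studies the constrained minimum time. The stabilizer and the filter are designed in Sections~\ref{sec:stab} and~\ref{sec:filter}. An example, conclusions and two auxiliary lemmas follow.

\subsection{Notation}
\begin{itemize}
\item $e_1,\dots,e_n$ is the standard basis of $\R^n$, and $\Sigma_-=\{x\in\R^n:x_1\le0\}$.
\item Inequalities between vectors are componentwise. Sums of sets are Minkowski sums.
\item $\sat:\R\to[-1,1]$ is a fixed $C^\infty$ function equal to $1$ on $[1,\infty)$ and to $-1$ on $(-\infty,-1]$.
\end{itemize}

\section{Problem Statement}\label{sec:problem}

Let $n\ge2$, $Ax=(x_2,\dots,x_n,0)\tr$ and $B=e_n$. We study
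\begin{equation}\label{eq:sys}
\dot x=Ax+B\big(b(t)u+w(t)\big),\quad x(0)=x_0,\quad |u|\le U.
\end{equation}
A \emph{perturbation} is an unknown measurable pair $(b,w)$ with
\begin{equation}\label{eq:pert}
1\le b(t)\le\bar b,\qquad |w(t)|\le W<U,
\end{equation}
where $\bar b$ and $W$ are known. The unperturbed case $\bar b=1$, $W=0$ is the system of \cite{PK}. Throughout, $a=U-W>0$.

Consider a feedback $u_{\rm h}\in C(\R^n\setminus\{\zero\})$ with $|u_{\rm h}|\le U$. A \emph{solution} of the closed loop is any trajectory of \eqref{eq:sys} whose input satisfies $u(t)=u_{\rm h}(x(t))$ for almost all $t$ with $x(t)\ne\zero$. Filippov solutions \cite{Filippov} exist for all $t\ge0$ and are of this form. The closed loop is \emph{globally uniformly finite-time stable} if the origin is Lyapunov stable and all solutions vanish after a time that is locally bounded in $x_0$, both uniformly in the perturbation.

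We seek such a feedback that makes the overshoot $\max\{x_1(t),0\}$ as small as possible and, subject to this, settles as early as possible.

\section{Preliminaries: Homogeneity and Minimum Time}\label{sec:prelim}

\subsection{Dilation symmetry}

Let $G=\mathrm{diag}\{n,\dots,1\}$ and $\delta_\theta=\mathrm{diag}\{\theta^n,\dots,\theta\}$ for $\theta>0$. A function $f$ is homogeneous of degree $k$ if $f(\delta_\theta x)=\theta^kf(x)$. We use the homogeneous norm
\[
|x|_{\dn}=\Big(\sum_{i=1}^n x_i^{2N/(n-i+1)}\Big)^{1/(2N)},\qquad N=n!,
\]
which has degree one and is smooth outside the origin. Its unit sphere is denoted by $S$.

Every trajectory of \eqref{eq:sys} is a trajectory of
\begin{equation}\label{eq:ref}
\dot x=Ax+Bv
\end{equation}
with $v=bu+w$. If $x(t)$ corresponds to $v(t)$, then $\delta_\theta x(t/\theta)$ corresponds to $v(t/\theta)$. We call this operation \emph{scaling}. For a feedback of degree zero it maps solutions to solutions, with a rescaled perturbation.

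For $t>0$ the matrix $e^{At}$ is nonnegative and the vector $e^{At}B$ is positive. Hence \eqref{eq:ref} is \emph{monotone}: lowering $x_0$ or $v$ does not raise any component of $x(t)$.

\subsection{The largest safe set}

As in \cite{Doeser,BP}, consider the output of \eqref{eq:ref} under $v\equiv-a$:
\[
q_x(t)=P_x(t)-\frac{at^n}{n!},\qquad P_x(t)=\sum_{i=1}^n\frac{x_it^{i-1}}{(i-1)!}.
\]
Define
\begin{equation}\label{eq:K}
m(x)=\max_{t\ge0}q_x(t),\qquad \K=\{x:m(x)\le0\}\subset\Sigma_-.
\end{equation}
The function $m$ is finite and convex, hence continuous. It is homogeneous of degree $n$, and $m(x+se_1)=m(x)+s$. Thus $\K$ is closed, convex and invariant under $\delta_\theta$, and $\interior\K=\{m<0\}$. It contains every $x\le\zero$. Replacing $a$ by $\lambda a$, $\lambda>0$, replaces $\K$ by $\lambda\K$.

For a fixed $\tau$, differentiation along \eqref{eq:ref} gives
\begin{equation}\label{eq:dq}
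\frac{d}{dt}\,q_{x(t)}(\tau-t)=\frac{(\tau-t)^{n-1}}{(n-1)!}\,(v(t)+a),
\end{equation}
and therefore
\begin{equation}\label{eq:x1}
x_1(\tau)=q_{x_0}(\tau)+\int_0^\tau\frac{(\tau-t)^{n-1}}{(n-1)!}\,(v(t)+a)\,dt.
\end{equation}
In particular, a trajectory with $v\ge-a$ that stays in $\Sigma_-$ forever lies in $\K$.

\begin{lemma}\label{lem:brake}
Let a trajectory of \eqref{eq:ref} satisfy $v(t)\le-a$ for almost all $t$ with $x(t)\notin\K$. Then it never leaves $\K$ once it is there. It enters $\K$ by the time $c_1|x_0|_{\dn}$, where $c_1$ depends only on $n$ and $a$.
\end{lemma}

\begin{proof}
By \eqref{eq:dq}, $m(x(t))$ is nonincreasing on every interval on which it is positive. Being continuous, it cannot pass from zero to a positive value.

By scaling, assume $|x_0|_{\dn}\le1$. Under $v\equiv-a$, the component $x_i(t)$ is a polynomial with leading term $-at^{n-i+1}/(n-i+1)!$ and uniformly bounded coefficients. So there is $c_1$ such that $x(c_1)\le\zero$ for all these $x_0$. If the given trajectory stayed outside $\K$ on $[0,c_1]$, monotonicity would give $x(c_1)\le\zero$ for it too. Then $x(c_1)\in\K$, a contradiction.
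\end{proof}

\subsection{Minimum time without overshoot}

An input of \eqref{eq:ref} is \emph{admissible} for $x_0$ if $|v|\le a$ and $x_1(t)\le0$ for all $t\ge0$. Let $R_\theta$ be the set of those $x_0$ for which some admissible input gives $x(t)=\zero$ for $t\ge\theta$. Put
\[
T^*(x_0)=\inf\{\theta>0:x_0\in R_\theta\}\in[0,\infty].
\]
The sets $R_\theta$ are convex, contain $\zero$, and increase with $\theta$. They are compact, by weak-$*$ compactness of the inputs, and $R_\theta=\delta_\theta R_1$ by scaling. It follows that $R_\theta=\{T^*\le\theta\}$. Thus $T^*$ is lower semicontinuous and homogeneous of degree one, optimal inputs exist where it is finite, and $|x|_{\dn}\le c_0T^*(x)$ for a constant $c_0$.

\begin{lemma}\label{lem:T}
The function $T^*$ is finite exactly on $\K$. Its restriction to $\K$ is continuous and satisfies $T^*(x)\le c_2|x|_{\dn}$, where $c_2$ depends only on $n$ and $a$.
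\end{lemma}

\begin{proof}
1) Outside $\K$ there is no admissible input, by \eqref{eq:x1}. Let $x\in\K$ and $|x|_{\dn}\le1$. Applying $v=-a$ for the time $c_1$ causes no overshoot and leads to a point $z\le\zero$ in a fixed bounded set. From $z$, follow the output
\[
y(t)=P_z(t)\chi(t/L)\le0,
\]
where $\chi\ge0$ is smooth, equals $1$ near $0$, and vanishes on $[1,\infty)$. Its input is
\[
y^{(n)}(t)=\sum_{j=1}^n\binom nj P_z^{(n-j)}(t)\,L^{-j}\chi^{(j)}(t/L).
\]
Since $P_z^{(n-j)}$ has degree at most $j-1$, this is $O(1/L)$ uniformly in $z$ and $t$. For a large fixed $L$ the input is admissible. Scaling gives the estimate with $c_2=c_1+L$.

2) It remains to prove upper semicontinuity on $\K$. Let $x^k\to x$ in $\K$. By 1) we may assume $x\ne\zero$. Let $v^*$ be an optimal input for $x$, with trajectory $x^*$. Let $t_1\in[0,T^*(x)]$ be the largest number such that $v^*=-a$ almost everywhere on $[0,t_1]$. For $s\in(0,1)$, let $v^s$ equal $-a$ on $[0,t_1+s]$ and $v^*$ afterwards. Let $z^k$ be the trajectory from $x^k$ under $v^s$.

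We have $v^s\le v^*$, with strict inequality on a subset of $[t_1,t_1+s]$ of positive measure. Hence at time $t_1+s$ the trajectory from $x$ under $v^s$ is strictly below $x^*$ in every component. The same holds for $z^k$ when $k$ is large, and then $z^k(t)\le x^*(t)$ for all $t\ge t_1+s$. For $t\le t_1+s$ we have $z^k_1(t)=q_{x^k}(t)\le0$. So $v^s$ is admissible for $x^k$, and $z^k$ lies in $\K$. By 1),
\[
T^*(x^k)\le T^*(x)+s+c_2\,\big|z^k(T^*(x)+s)\big|_{\dn}.
\]
Since $\|v^s-v^*\|_{L^1}\le2as$ and $x^*(T^*(x)+s)=\zero$, the vector in the last term is $O(s+\|x^k-x\|)$. Let $k\to\infty$ and then $s\to0$.
\end{proof}

\section{Homogeneous Stabilization with Least Overshoot}\label{sec:stab}

The design has two steps. We first approximate $T^*$ by a differentiable control Lyapunov function $V$. We then choose a feedback that brakes fully outside $\interior\K$ and decreases $V$ on $\Sigma_-$, except in a thin layer along the hyperplane $x_1=0$.

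\subsection{Control Lyapunov function design}

Lemma~\ref{lem:gram} in the Appendix gives a matrix $X\succ0$ with
\begin{equation}\label{eq:X}
(A+G)X+X(A+G)\tr=BB\tr,\quad GX+XG\succ0.
\end{equation}
Let $\rho=2a/\sqrt{B\tr X^{-1}B}$ and $E=\{y:y\tr X^{-1}y\le\rho^2\}$. For $0<\eta\le\sigma<1$ define
\[
D=(1-\sigma)R_1+\eta E,\quad V(x)=\inf\{\theta>0:x\in\delta_\theta D\}.
\]

\begin{lemma}\label{lem:V}
The function $V$ is homogeneous of degree one, and it is positive and $C^1$ outside the origin. Its sublevel sets are
\begin{equation}\label{eq:level}
\{V\le\theta\}=(1-\sigma)R_\theta+\eta\,\delta_\theta E.
\end{equation}
The function $g=\partial V/\partial x_n$ has degree zero, and
\begin{equation}\label{eq:clf}
\nabla V(x)\tr Ax\le-1+a|g(x)|,\qquad x\ne\zero.
\end{equation}
If $V_k$ corresponds to $0<\eta_k\le\sigma_k\to0$ and $x^k\to x$, then
\begin{align}
\liminf_k V_k(x^k)&\ge T^*(x),\label{eq:liminf}\\
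\limsup_k V_k(x^k)&\le T^*(x)\quad\text{if }x\in\interior\K.\label{eq:limsup}
\end{align}
\end{lemma}

\begin{proof}
1) The set $D$ is compact and convex, with $\zero\in\interior D$. Write $\xi\in\partial D$ as $\xi=(1-\sigma)z+\eta y$ with $z\in R_1$ and $y\in E$. Let $p\ne\zero$ be an outer normal to $D$ at $\xi$. The form $p\tr(\cdot)$ is maximal over $R_1$ at $z$ and over $E$ at $y$. Hence
\[
y=\rho Xp/\sqrt{p\tr Xp},
\]
which determines $p$ up to a positive factor. The Minkowski functional of $D$ is therefore differentiable outside the origin and, being convex, is $C^1$ there.

By \eqref{eq:X} and the Cauchy--Schwarz inequality,
\[
p\tr Gy>0,\qquad p\tr(A+G)y=\frac{\rho\,p_n^2}{2\sqrt{p\tr Xp}}\le a|p_n|.
\]
Since $\delta_\theta z\in R_1$ for $\theta\le1$, we also have $p\tr Gz\ge0$. Let an admissible input $v$ steer $z$ to the origin by time $1$ along $x(t)$. Then $\delta_{1/(1-t)}x(t)\in R_1$ for $t<1$, so
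\begin{align*}
0&\ge p\tr\big(\delta_{1/(1-t)}x(t)-z\big)\\
&=t\,p\tr(A+G)z+p_n\int_0^tv(s)\,ds+o(t).
\end{align*}
Dividing by $t\to0$ gives $p\tr(A+G)z\le a|p_n|$. As $\eta\le\sigma$,
\begin{equation}\label{eq:normal}
p\tr G\xi>0,\qquad p\tr(A+G)\xi\le a|p_n|.
\end{equation}

2) By the first inequality in \eqref{eq:normal}, an orbit $\theta\mapsto\delta_\theta x$, $x\ne\zero$, can meet $\partial D$ only transversally and outwards. So it meets $\partial D$ exactly once. This gives \eqref{eq:level} and, by the implicit function theorem, the regularity of $V$. Homogeneity is clear from the definition. Euler's identity $\nabla V(\xi)\tr G\xi=V(\xi)=1$ yields $\nabla V(\xi)=p/(p\tr G\xi)$. Thus \eqref{eq:normal} gives \eqref{eq:clf} on $\partial D$. Both sides of \eqref{eq:clf} have degree zero, so it holds for all $x\ne\zero$.

3) If $\theta>\liminf V_k(x^k)$, then passing to the limit in \eqref{eq:level} along a subsequence gives $x\in R_\theta$. This proves \eqref{eq:liminf}. If $x\in\interior\K$, then $x^k/(1-\sigma_k)\in\K$ for large $k$. By \eqref{eq:level} and Lemma~\ref{lem:T},
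\[
V_k(x^k)\le T^*\big(x^k/(1-\sigma_k)\big)\to T^*(x).\qedhere
\]
\end{proof}

Put $S_\sigma=\{x\in S:x_1\le-\sigma\}$. On this set, braking for safety is compatible with decreasing $V$.

\begin{lemma}\label{lem:sign}
For each $\sigma\in(0,1)$ and all sufficiently small $\eta\in(0,\sigma]$, we have $g>0$ on $S_\sigma\setminus\interior\K$.
\end{lemma}

\begin{proof}
There is $t_0>0$ such that $P_x\le0$ on $[0,t_0]$ for all $x\in S_\sigma$. For $t\ge t_0$, the ratio $P_x(t)/t^{n-1}$ is bounded uniformly in these $x$. Hence, for some $M>0$, we have $P_{x-MB}\le0$ on $[0,\infty)$ for all $x\in S_\sigma$. The points $(x-MB)/(1-\sigma)$ thus form a bounded subset of $\K$. By Lemma~\ref{lem:T} and \eqref{eq:level}, there is $\theta_0$, independent of $\eta$, with
\[
V(x-MB)\le\theta_0,\qquad x\in S_\sigma.
\]

If $x\in S_\sigma\cap(1-\sigma)\K$, then $q_x(0)<0$ and $q_x(t)\le-\sigma at^n/n!$, so $x\in\interior\K$. The compact set $S_\sigma\setminus\interior\K$ is therefore disjoint from the compact set $(1-\sigma)R_{\theta_0}$. By \eqref{eq:level}, $V>\theta_0$ on $S_\sigma\setminus\interior\K$ when $\eta$ is small.

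For $x$ in this set, $x-MB$ is then an interior point of the convex set $\{V\le V(x)\}$, whose outer normal at $x$ is $\nabla V(x)\ne\zero$. Consequently $-Mg(x)<0$.
\end{proof}

\subsection{From the Lyapunov function to a homogeneous controller}

Take $\eta$ as in Lemma~\ref{lem:sign}. The compact sets
\begin{align*}
S^{+}&=(S\setminus\interior\K)\cup\{x\in S_\sigma:g(x)\ge\sigma\},\\
S^{-}&=\{x\in S_\sigma:g(x)\le-\sigma\}
\end{align*}
are disjoint. Apply the Weierstrass theorem to a continuous function equal to $\pm2$ on $S^{\pm}$. This gives a polynomial $\pi$ with
\begin{equation}\label{eq:pi}
\pi\ge1\ \text{ on }S^{+},\qquad \pi\le-1\ \text{ on }S^{-}.
\end{equation}
The feedback
\begin{equation}\label{eq:u}
u_{\rm h}(x)=-U\sat\big(\pi(\delta_{1/|x|_{\dn}}\,x)\big)
\end{equation}
is homogeneous of degree zero, bounded by $U$, and $C^\infty$ outside the origin.

\begin{theorem}\label{thm:main}
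Let $n\ge2$, $0\le W<U$, $\bar b\ge1$ and $\varepsilon>0$. There is $\sigma_0\in(0,1)$ such that the following holds for every $\sigma\in(0,\sigma_0]$, every $\eta$ as in Lemma~\ref{lem:sign}, and every $\pi$ satisfying \eqref{eq:pi}.
\begin{itemize}
\item The closed loop \eqref{eq:sys}, \eqref{eq:u} is globally uniformly finite-time stable under the perturbations \eqref{eq:pert}.
\item Let $x$ be a solution from any $x_0\in\R^n$. Let $\tilde x$ be the trajectory of \eqref{eq:sys} with the same $x_0$, the same perturbation, and any measurable control bounded by $U$. Then
\begin{equation}\label{eq:least}
\max\{x_1(t),0\}\le\max\{\tilde x_1(t),0\},\quad\forall t\ge0.
\end{equation}
\item The set $\K\subset\Sigma_-$ is positively invariant, and every solution from $x_0\in\K$ satisfies
\begin{equation}\label{eq:time}
x(t)=\zero,\qquad\forall t\ge(1+\varepsilon)\,T^*(x_0).
\end{equation}
\end{itemize}
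\end{theorem}

\begin{proof}
1) \emph{Overshoot.} Outside $\K$ we have $u_{\rm h}=-U$, hence $v=-bU+w\le-a$. By Lemma~\ref{lem:brake}, every solution enters $\K$ by the time $c_1|x_0|_{\dn}$ and stays there. Until it enters, its control is $-U$, so $x_1\le\tilde x_1$ by monotonicity. Afterwards $x_1\le0$. This proves \eqref{eq:least} and the invariance of $\K$.

2) \emph{Decrease of $V$.} Let $x\ne\zero$ and $x_1\le-\sigma|x|_{\dn}^n$. By \eqref{eq:clf},
\[
\dot V\le-1+a|g|+g\,(bu_{\rm h}+w)\le-1+U|g|+b\,g\,u_{\rm h}.
\]
If $|g|\ge\sigma$, then $gu_{\rm h}=-U|g|$ by \eqref{eq:pi}, so $\dot V\le-1$. Otherwise the last two terms add up to at most $(1+\bar b)U\sigma$. In both cases
\begin{equation}\label{eq:dV}
\dot V\le-1+(1+\bar b)U\sigma.
\end{equation}

3) \emph{Contraction of $T^*$.} Let $\beta=\varepsilon/(1+\varepsilon)$. We claim that, for $\sigma_0$ small enough, every solution with $x_0\in R_1$ satisfies
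\begin{equation}\label{eq:claim}
T^*(x(t))\le\beta\quad\text{for some }t\in[0,1].
\end{equation}

Suppose not. Then there are designs with $\sigma_k\to0$, with functions $V_k$, and solutions $x^k$ under some perturbations, such that $x^k(0)\in R_1$ and $T^*(x^k(t))>\beta$ on $[0,1]$. These solutions lie in $\K$ and have $|v|\le\bar bU+W$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $[0,1]$ to a trajectory $x$ of \eqref{eq:ref} with a bounded input $v$. The limit lies in $\K$. By Lemma~\ref{lem:T}, it satisfies $T^*(x(t))\ge\beta$, and
\[
f(t)=t+T^*(x(t))
\]
is continuous, with $f(0)\le1<f(1)$. We obtain a contradiction by showing that $f$ is nonincreasing.

Since $x$ does not vanish, $x_1$ has finitely many zeros in $[0,1]$, by Lemma~\ref{lem:slack}\,i) in the Appendix. By continuity of $f$, it suffices to prove $f(t_2)\le f(t_1)$ whenever $t_1<t_2$ and $x_1<0$ on $[t_1,t_2]$. There are three cases.

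\emph{Case a: $x(t_1)\in\interior\K$.} For large $k$ we have $x^k_1\le-\sigma_k|x^k|_{\dn}^n$ on $[t_1,t_2]$. Hence \eqref{eq:dV} gives
\[
V_k(x^k(t_2))\le V_k(x^k(t_1))-(t_2-t_1)+O(\sigma_k).
\]
Apply \eqref{eq:liminf} on the left and \eqref{eq:limsup} on the right. This gives $f(t_2)\le f(t_1)$.

\emph{Case b: $x(t)\in\partial\K$ for all $t\in[t_1,t_2]$.} For each such $t$ we have $m(x(t))=0$ and $q_{x(t)}(0)<0$. So $q_{x(t)}(s_t)=0$ for some $s_t>0$. Fix $t\in(t_1,t_2)$ at which \eqref{eq:ref} holds. The function
\[
r\mapsto q_{x(r)}(t+s_t-r)
\]
is nonpositive near $t$, because $x(r)\in\K$, and it vanishes at $r=t$. Its derivative there is zero, so $v(t)=-a$ by \eqref{eq:dq}. Thus $v=-a$ almost everywhere on $[t_1,t_2]$. Using \eqref{eq:dq} again,
\[
q_{x(t_1)}(\tau)=0\quad\text{for }\tau=t_2-t_1+s_{t_2}.
\]
By \eqref{eq:x1}, every input admissible for $x(t_1)$ equals $-a$ almost everywhere on $[0,\tau]$. In particular, an optimal trajectory from $x(t_1)$ follows $x$ for the time $t_2-t_1$, during which it does not reach the origin. Hence $T^*(x(t_2))\le T^*(x(t_1))-(t_2-t_1)$, as required.

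\emph{Case c: neither a nor b holds.} Let $t'$ be the infimum of the times in $[t_1,t_2]$ at which $x\in\interior\K$. Then $t'<t_2$. Either $t'=t_1$ or Case b applies to $[t_1,t']$, so $f(t')\le f(t_1)$. There are times $t''\downarrow t'$ with $x(t'')\in\interior\K$, and Case a gives $f(t_2)\le f(t'')$. By continuity, $f(t_2)\le f(t')\le f(t_1)$.

This proves \eqref{eq:claim}.

4) \emph{Settling time.} Let $x_0\in\K$. Applying \eqref{eq:claim} repeatedly, after scaling, we obtain times $0=\tau_0\le\tau_1\le\dots$ with
\[
\tau_{j+1}-\tau_j\le T^*(x(\tau_j))\le\beta^jT^*(x_0).
\]
Their limit is at most $T^*(x_0)/(1-\beta)=(1+\varepsilon)T^*(x_0)$. The solution vanishes at this limit, since $|x|_{\dn}\le c_0T^*(x)$.

No solution leaves the origin. Otherwise there would be $t'<t''$ with $x(t')=\zero$ and $x\ne\zero$ on $(t',t'']$. As $t\downarrow t'$ we have $T^*(x(t))\to0$. The estimate just proved, started at such a $t$, would give a zero of $x$ in $(t',t'')$. This proves \eqref{eq:time}.

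5) \emph{Stability.} A solution with $|x_0|_{\dn}\le1$ enters $\K$ by the time $c_1$. Since $|v|\le\bar bU+W$, the entry point lies in a fixed bounded set. By \eqref{eq:time} and Lemma~\ref{lem:T}, the settling time is uniformly bounded, and hence so is the whole trajectory. Scaling gives a constant $C$ such that, for all $x_0$ and all perturbations, $|x(t)|_{\dn}\le C|x_0|_{\dn}$ for $t\ge0$ and $x(t)=\zero$ for $t\ge C|x_0|_{\dn}$.
\end{proof}

The competing control in \eqref{eq:least} may be chosen with advance knowledge of the perturbation. The next result shows that the set $\K$ and the estimate \eqref{eq:time} cannot be improved either. The perturbation in its second part opposes the control, as in robust time-optimal control \cite{DF}.

\begin{proposition}[Sharpness]\label{prop:sharp}
If $x_0\notin\K$, then every control bounded by $U$ overshoots under $b\equiv1$, $w\equiv W$.

Let $\kappa\in C(\R^n\setminus\{\zero\})$ be any feedback bounded by $U$, and let $x_0\ne\zero$. Under some perturbation there is a solution that either overshoots or is nonzero for all $t<T^*(x_0)$. For $x_0=-e_1\in\K$, the same is true with $t\le T^*(x_0)$.
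\end{proposition}

\begin{proof}
In the first situation $v\ge-a$, and \eqref{eq:x1} applies.

For the second, take a solution of $\dot x=Ax+(a/U)B\kappa(x)$ up to its first zero $\tau\le\infty$, and continue it by zero. It solves \eqref{eq:sys} with $b\equiv1$ and $w=-(W/U)u$. If it does not overshoot, its input $v$ is admissible, so $\tau\ge T^*(x_0)$. Suppose in addition that $x_0=-e_1$ and $\tau<\infty$. Then $v$ is continuous on $[0,\tau)$ and has zero integral, so it vanishes at some point. By Lemma~\ref{lem:slack}\,ii), it is not optimal.
\end{proof}

\begin{remark}
In the unperturbed case, near-optimality extends to $x_0\notin\K$. Let $t_e=\sup\{t\ge0:q_{x_0}(t)>0\}$, which is the time of entry into $\K$ under $u=-U$. By \eqref{eq:x1}, any control with pointwise least overshoot equals $-U$ up to $t_e$, and it must keep $x_1\le0$ afterwards. It cannot settle before $t_e+T^*(x(t_e))$. The feedback \eqref{eq:u} settles by $t_e+(1+\varepsilon)T^*(x(t_e))$.
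\end{remark}

\subsection{Selecting the control amplitude}

In \cite{PK} the initial state and the settling time are given, and the amplitude is free. To treat that formulation, define
\[
\mu(x)=\sup_{t>0}\frac{n!\,P_x(t)}{t^n},\qquad x\in\interior\Sigma_-.
\]
This function is finite and convex, hence locally Lipschitz. A point of $\interior\Sigma_-$ belongs to $\K$ exactly when $\mu(x)\le a$.

Let $\mathcal X\subset\interior\Sigma_-$ be nonempty and compact, and let $T>0$. We have $R_T=aR_T^1$, where $R^1_T$ corresponds to the input bound $1$. Put
\[
a^*=\inf\{\alpha>0:\mathcal X\subset\alpha R^1_T\}.
\]
This number is finite. Indeed, for $\alpha\ge\max_{\mathcal X}\mu$, Lemma~\ref{lem:T} with the bound $1$ applies to $\mathcal X/\alpha$, and this set shrinks to the origin as $\alpha\to\infty$.

\begin{corollary}[Assigned settling time]\label{cor:T}
If $U>W+a^*$, then a feedback of the form \eqref{eq:u} is globally uniformly finite-time stabilizing and brings every $x_0\in\mathcal X$ to the origin by the time $T$ without overshoot, under all perturbations. If $W<U<W+a^*$, then no feedback bounded by $U$ and continuous outside the origin does so.
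\end{corollary}

\begin{proof}
Let $a>a^*$. Each $x_0\in\mathcal X$ is steered to the origin by the time $T$ by an admissible input bounded by some $\alpha<a$. This input is not optimal, by Lemma~\ref{lem:slack}\,ii), so $T^*(x_0)<T$. Lemma~\ref{lem:T} and compactness give $(1+\varepsilon)\max_{\mathcal X}T^*\le T$ for some $\varepsilon>0$, and Theorem~\ref{thm:main} applies. If $a<a^*$, then $T^*(x_0)>T$ for some $x_0\in\mathcal X$, and Proposition~\ref{prop:sharp} applies.
\end{proof}

No bounded feedback avoids overshoot on the whole open half-space, since $\K$ does not contain it. If the control may exceed $U$, one static feedback does. With $u_{\rm h}$ from Theorem~\ref{thm:main}, let
\[
\hat u=u_{\rm h}-\max\{\mu-a,0\}\quad\text{on }\interior\Sigma_-,
\]
and let $\hat u=u_{\rm h}$ elsewhere. This feedback is locally Lipschitz on $\interior\Sigma_-$. Solutions are understood as before, with a locally integrable control that is bounded by $U$ at the origin.

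\begin{corollary}[One feedback for the half-space]
Suppose that $|w|\le W-c$ for some $c\in(0,W]$. Under $u=\hat u(x)$, every solution from $x_0\in\interior\Sigma_-$ settles at the origin in finite time without overshoot, and
\[
|u|\le\max\{U,\;W+\mu(x_0)\}.
\]
\end{corollary}

\begin{proof}
We have $\hat u\le-U$ outside $\K$ and $\hat u=u_{\rm h}$ on $\K$. So Lemma~\ref{lem:brake} and Theorem~\ref{thm:main} apply once the solution is in $\K$. For $x_0\notin\K$, let $[0,\tau)$ be the maximal interval on which the solution lies in the open set $(\interior\Sigma_-)\setminus\K$. There $u=-W-\mu(x)$ and $v\le-\mu(x)-c$.

For each $t_0<\tau$, apply Lemma~\ref{lem:brake} with $\mu(x(t_0))$ in place of $a$. It shows that $\mu(x(t))$ is nonincreasing, which gives the bound on $u$. Lemma~\ref{lem:brake} also gives $\tau<\infty$. For $t_0$ close to $\tau$ we then have $v\le-\mu(x(t_0))-c/2$ on $[t_0,\tau)$. By the definition of $\mu$, this implies $x_1(\tau)<0$. Hence $x(\tau)\in\K$.
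\end{proof}

For comparison, avoiding overshoot under $b\equiv1$, $w\equiv W-c$ requires an amplitude of at least $W-c+\mu(x_0)$.

\section{Homogeneous Safety Filters}\label{sec:filter}

Let $u_{\rm nom}$ be a measurable nominal control. For $x\ne\zero$ we use the minimum rule, limited only by the actuator bound:
\begin{equation}\label{eq:filter}
u=\max\big\{-U,\ \min\{u_{\rm nom}(t),u_{\rm h}(x)\}\big\}.
\end{equation}
At the origin any value in $[-U,U]$ is allowed, as in Section~\ref{sec:problem}.

\begin{theorem}[Safety filter on the largest safe set]
Let $u_{\rm h}$ be given by Theorem~\ref{thm:main}. For every $u_{\rm nom}$ and every perturbation \eqref{eq:pert}, the solutions of \eqref{eq:sys}, \eqref{eq:filter} have the following properties.
\begin{itemize}
\item The set $\K$ is positively invariant, and \eqref{eq:least} holds for all $x_0\in\R^n$.
\item Let $x(\tau)\in\K$ and $T_0\ge(1+\varepsilon)T^*(x(\tau))$. If $u_{\rm nom}(t)\ge u_{\rm h}(x(t))$ whenever $t\in[\tau,\tau+T_0]$ and $x(t)\ne\zero$, then $x(\tau+T_0)=\zero$.
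\end{itemize}
\end{theorem}

\begin{proof}
Outside $\K$ the filter returns $-U$. This is all that was used in step 1) of the proof of Theorem~\ref{thm:main}. Under the second hypothesis, $x$ is a solution of \eqref{eq:sys}, \eqref{eq:u} on $[\tau,\tau+T_0]$, and \eqref{eq:time} applies.
\end{proof}

By Proposition~\ref{prop:sharp}, no filter bounded by $U$ guarantees safety from a point outside $\K$. The restraint time, in the terminology of \cite{PK}, is at most $T$ for overrides that begin in $R_{T/(1+\varepsilon)}$. If $u_{\rm nom}$ is locally bounded and the lower limit $-U$ is omitted, $\K$ is still invariant, by Lemma~\ref{lem:brake}.

\section{Example: Triple Integrator}\label{sec:ex}

Consider the unperturbed system with $n=3$, the settling time $T=1$, and
\[
x_0=(-\gamma^2,\ \gamma,\ -1)\tr,\qquad0<\gamma\le1.
\]
These states move towards the barrier but are already decelerating enough:
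\[
P_{x_0}(t)=-\tfrac12\big(\gamma^2+(t-\gamma)^2\big)<0.
\]
Hence $x_0\in\K$ for every $U>0$. Lemma~\ref{lem:T} gives $T^*(x_0)\le c_2|x_0/U|_{\dn}$, where $c_2$ is the constant for the input bound $1$. Choose $U$ so that the right-hand side is at most $1/2$ for all $\gamma\in(0,1]$, and take $\varepsilon=1$. The single feedback \eqref{eq:u} then brings the whole family to the origin by $T=1$ without overshoot.

For any choice of its parameters, the controller of \cite[Theorem 1]{PK} has the form
\[
u=-\nu^3x_1-3\nu^2x_2-3\nu x_3
\]
with a state-dependent gain $\nu>0$. In the notation of that paper, $\nu=\lambda e^{\tilde s}/\|x/r\|_{\dn}$. One of the inequalities defining its invariant cone is $\nu x_1+x_2\le0$. If $x_0$ belongs to that cone, then $\nu\ge1/\gamma$ at $x_0$, and
\[
u(x_0)=\nu\Big(\big(\nu\gamma-\tfrac32\big)^2+\tfrac34\Big)\ge\frac{3}{4\gamma}.
\]
Thus every tuning whose safety guarantee covers $x_0$ has amplitude at least $3/(4\gamma)$. Its ratio to the amplitude of \eqref{eq:u} tends to infinity as $\gamma\to0$.

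\section{Conclusions}

For a single-input integrator chain with the perturbations \eqref{eq:pert}, a stabilizer can be static, homogeneous and smooth outside the origin at no cost in overshoot or in the size of the safe set. The cost in worst-case settling time on that set is positive but arbitrarily small.

Evaluating \eqref{eq:u} requires no implicit equation or online optimization, and the conditions \eqref{eq:pi} are linear in the coefficients of $\pi$. The offline design is, however, harder than the matrix inequalities of \cite{PK}, because it uses the constrained controllable set $R_1$. The threshold $\sigma_0$ comes from a compactness argument, and we have no explicit estimate of it or of the degree of $\pi$. Measurement noise and the multi-input setting of \cite{PKcones} are not treated.

\section{Appendix}

\subsection{The controllability Gramian}

The following matrix is classical in the controllability function method \cite{Korobov}.

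\begin{lemma}\label{lem:gram}
Let $F(t)=e^{-At}BB\tr e^{-A\tr t}$. The matrix $X=\int_0^1(1-t)F(t)\,dt$ is positive definite and satisfies \eqref{eq:X}.
\end{lemma}

\begin{proof}
By controllability, $X$ and $Y=\int_0^1F(t)\,dt$ are positive definite. The entry $F_{ij}(t)$ is a multiple of $t^k$ with $k=2n-i-j$. Hence $Y_{ij}=(k+2)X_{ij}$. Since $G_{ii}+G_{jj}=k+2$, this means $GX+XG=Y$. Next, $\dot F=-AF-FA\tr$, and integration by parts gives $AX+XA\tr=BB\tr-Y$. Add the two identities.
\end{proof}

\subsection{Inputs with slack}

\begin{lemma}\label{lem:slack}
i) Along a trajectory of \eqref{eq:ref}, every zero of $x_1$ at which $x\ne\zero$ is isolated.

ii) Let $x_0\in\K\setminus\{\zero\}$ and $\alpha<a$. An optimal input for $x_0$ cannot satisfy $|v|\le\alpha$ on a subinterval of $[0,T^*(x_0)]$ of positive length.
\end{lemma}

\begin{proof}
i) Let $x_i(t_0)$ be the first nonzero component of $x(t_0)$. Since $x_1\in C^{n-1}$, Taylor's formula gives
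\[
x_1(t)=\Big(\frac{x_i(t_0)}{(i-1)!}+o(1)\Big)(t-t_0)^{i-1}.
\]

ii) Suppose it does. By i), the subinterval contains an interval $[t_1,t_2]$, with $t_1<t_2<T^*(x_0)$, on which $x_1<0$. By controllability, for small $s>0$ there is a correction of the input on $[t_1,t_2]$, of supremum norm $O(s)$, that changes the endpoint from $x(t_2)$ to $x(t_2+s)$. It changes the trajectory on $[t_1,t_2]$ by $O(s)$, so both constraints still hold there. Continuing with $v(\cdot+s)$ reaches the origin at the time $T^*(x_0)-s$, a contradiction.
\end{proof}

\end{document}
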